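# MINIMAX WAVELET NEURAL NETWORK REGRESSION WHEN LEFT AND RIGHT CENSORING INTERACT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constants, the minimax risk of regression over a Besov ball when a bounded response is twice censored, with no positivity or separation condition on the censoring laws. The risk is a sum of two terms. The first is the risk when these laws are known. The second appears because left censoring hides early right-censoring events. It depends on neither smoothness nor dimension, and it can dominate even for exponential and Weibull censoring. A wavelet neural network estimator attains the sum, adaptively whenever the first term decays polynomially. It satisfies an oracle inequality and is weakly and strongly consistent under a support condition that cannot be relaxed.

**Keywords.** Wavelet neural networks, twice-censored data, minimax rates, product-limit estimators, median of means, Besov spaces

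**2020 Mathematics Subject Classification.** Primary 62G08; Secondary 62N01, 62C20

## 1. Introduction

The accuracy with which a regression function $q(x)=\mathbb E[Y\mid X=x]$ can be recovered depends on its smoothness and on how much of the response is seen. Under *twice censoring*, $Y$ is censored on the right by a variable $R$, and the result is censored on the left by a variable $L$. Thus $L$ conceals small values of $Y$, and it also conceals small values of $R$, which are needed to correct for right censoring.

For right-censored responses, Kohler, Máthé and Pintér [10] proved consistency, and Brunel and Comte [2] obtained adaptive rates over Besov classes. Patilea and Rolin [14] introduced the twice-censoring model and its product-limit estimators. In this model, Kebabi, Laroussi and Messaci [8] proved consistency of least squares, Kebabi and Messaci [9] gave rates for a kernel estimator, and Idiou, Bourezaz and Laroussi [7] treated neural networks. Volgushev and Dette [18] studied conditional quantiles. They allow censoring to depend on the covariate, and impose positivity or integrability conditions at the lower endpoint.

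Our starting point is Theorem 4.1 of Douas and Kharfouchi [4]. For a wavelet neural network (WNN) of width $M_n$, resolution $J_n$ and truncation level $L_n$, fitted with bounded inverse probability weights, it states strong consistency and the risk bound
$$C\Big(2^{-2J_ns}+M_n^{-2\alpha}+\sqrt{M_n2^{J_nd}L_n^4\log(M_nL_n^2)/n}\Big).$$
No tuning makes this smaller than order $n^{-2s/(4s+d)}$. The theorem also requires the support of $R$ to begin strictly after that of $L$.

We keep the model and the architecture, change the fitting rule, and remove both the bound on the weights and the separation of the supports. Our main contribution is that the minimax risk has exact order
$$r_n+\kappa(n),\qquad \kappa(n)=\int\frac{F_R\,dF_R}{1+nF_LF_R},$$
where $r_n$, given explicitly in (3.3), is the minimax rate for known censoring laws. Under one-sided censoring, or with separated supports, $\kappa(n)=O(1/n)$. In general $\kappa(n)$ can be polynomially larger than $r_n$. To our knowledge, neither this effect nor the minimax regression rate for this model has been established before. We also prove an oracle inequality, an almost sure rate and a sharp condition for consistency. With bounded weights, our rate is $n^{-2s/(2s+d)}$, both in mean and almost surely.

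Several tools come from earlier work. Our transformed response modifies that of Koul, Susarla and Van Ryzin [11]. The fitting rule is the min-max median of means of Lecué and Lerasle [12], related to the tournaments of Lugosi and Mendelson [13]. Its analysis through sign patterns follows Depersin [3].

Section 2 constructs the estimator, and Section 3 lists the assumptions. Section 4 contains the theorem and its proof. Section 5 evaluates the rates in examples, and Section 6 closes with open questions.

## 2. Model, WNN Class, and Estimator

### 2.1. Regression model and twice censoring

Let $X\in\mathbb R^d$ have law $\mu$, let $Y,L,R$ be nonnegative, and put $T=\min(Y,R)$. We observe $n\ge3$ independent copies of $(X,Z,A)$, where
$$Z=\max(T,L),\qquad A=\begin{cases}0,&L<Y<R,\\ 1,&L<R\le Y,\\ 2,&T\le L.\end{cases}\tag{2.1}$$
For a random variable $V$, write $F_V$ for its distribution function and $S_V=1-F_V$. The norm of $L^2(\mu)$ is $\|\cdot\|$.

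### 2.2. Wavelet feature map

Let $\varphi$ be the tensor product of a compactly supported orthonormal scaling function of class $C^{s_0}$, where $s_0\ge1$ is an integer. The feature vector $\Phi_{J,l}(x)$ lists the values $\varphi(2^Jx-k)$ of those translates whose supports meet $[-l,l]^d$. Its length is $N_{J,l}\asymp(l2^J)^d$.

We use the following standard facts about the projection $P_Jg=\sum_k\alpha_k\varphi(2^J\cdot-k)$ [6]. We have $|\alpha_k|\le C\|g\|_\infty$ and $\sum_k|\varphi(\cdot-k)|\le C$. If $g$ is continuous with compact support, then $P_Jg\to g$ uniformly. For $0<s<s_0$,
$$\|g-P_Jg\|_{L^2(\mathbb R^d)}\le C2^{-Js}\|g\|_{B^s_{2,\infty}}.\tag{2.2}$$

### 2.3. WNN function class

**Definition 2.1.** A WNN with activation $\sigma$ is a function
$$f(x)=c_0+\sum_{i=1}^Mc_i\,\sigma\big(w_i^\top\Phi_{J,l}(x)+u_i\big).\tag{2.3}$$
A nonempty countable class of functions has *dimension* $D\in\mathbb N$ and *bound* $B\ge1$ if it lies in a union of at most $e^D$ linear spaces of dimension at most $D$, and its members satisfy $\|f\|_\infty\le B$.

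The estimator takes a list of WNN classes $\mathcal H_1,\dots,\mathcal H_{k_n}$ with dimensions $D_k$ and bounds $B_k$. We put $D_0=\min_kD_k$ and require $k_n\le e^{D_0}$.

One list will serve all our purposes. Let $\sigma$ be bounded, Lipschitz and nonconstant, so that $\sigma'(u_0)\ne0$ for some $u_0$. Choose $\varepsilon_n>0$ with
$$\Big|\frac{\sigma(u_0+\varepsilon_ny)-\sigma(u_0)}{\varepsilon_n\sigma'(u_0)}-y\Big|\le\frac{|y|}n\qquad(|y|\le\|\varphi\|_\infty).$$
Let $\mathcal H_{J,l}$ consist of the networks with the $N_{J,l}$ hidden units $\sigma(u_0+\varepsilon_n\varphi(2^Jx-k))$, rational outer weights, and $\|f\|_\infty\le l$. It has dimension $N_{J,l}+1$ and bound $l$. If $l\ge C(1+\|g\|_\infty)$, the facts in Section 2.2 give $f\in\mathcal H_{J,l}$ with
$$|f-P_Jg|\le l/n\quad\text{on }[-l,l]^d.\tag{2.4}$$
This holds on all of $\mathbb R^d$ if $g$ is supported in that cube.

The *standard list* consists of the $\mathcal H_{J,l}$ with integers $0\le J\le\log_2n$ and $1\le l\le\log n$. Each is assigned the dimension $\max(N_{J,l}+1,\lceil\log^5n\rceil)$.

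**Remark 2.2.** Free inner weights are also covered. Take the networks (2.3) with $l=1$, with $M$, $2^J$ and all weights bounded by a power of $n$, and with sup norm at most $L_n$. A grid on the weights gives a uniform $1/n$-net, which is a class of dimension $O(M2^{Jd}\log n)$. When the inverse probability weights are bounded, Theorem 4.1 gives the estimation error $O(L_n^2M2^{Jd}\log n/n)$, without the square root in [4].

### 2.4. Patilea–Rolin censoring estimators

Split the first $3m$ observations into three consecutive parts of size $m=\lfloor n/3\rfloor$. Call the first part the *pilot*. Let $\hat H$ and $\hat H_j$ be the pilot empirical versions of $H(t)=\mathbb P(Z\le t)$ and $H_j(t)=\mathbb P(Z\le t,A=j)$. For $t\ge0$, set
$$\hat F(t)=\prod_{i\le m:\ Z_i>t,\ A_i=2}\Big(1-\frac1{m\hat H(Z_i)}\Big),\qquad \hat K=\hat F-\hat H+\frac1m.\tag{2.5}$$
Let $z_3$ be the third smallest right-censored pilot value, with $z_3=\infty$ if there is none. Define
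$$\hat\Lambda(t)=\int_{[z_3,t]}\frac{d\hat H_1}{\hat K},\qquad \hat S=e^{-\hat\Lambda}.\tag{2.6}$$
Thus $\hat\Lambda$ is the hazard estimator of [14] for $R$, with its first two jumps removed.

### 2.5. WNN estimator

Fix an integer $D\ge1$. Let $a_D$ be the $D$-th smallest pilot value of $Z$. Among the pilot values with $A\ne2$, let $\tau$ be the lower median, $b_D$ the $D$-th largest, and $\hat b$ the largest (zero if there is none). Put
$$h(y)=(y-a_D)_+\mathbf 1_{\{y\le\tau\}}-(b_D-y)_+\mathbf 1_{\{y>\tau\}}.$$
With $0/0=0$, the transformed response is
$$U_D=a_D+\frac{\mathbf 1_{\{A=0\}}h(Z)}{\hat F(Z)\hat S(Z)}+(b_D-a_D)\frac{\mathbf 1_{\{A\ne2,\,Z>\tau\}}}{\hat F(Z)\hat S(\tau)}.\tag{2.7}$$
Set $U_D=0$ if fewer than $2D$ pilot observations have $A\ne2$. The function $h$ is small at both ends, which is where the weights are large.

To *fit* a class of dimension $D$ on one part of the sample, form $V=10^4D+1$ disjoint blocks of size $\lfloor m/V\rfloor$. Let
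$$\mathcal T(f,g)=\text{the median of the block averages of }(U_D-f(X))^2-(U_D-g(X))^2.\tag{2.8}$$
The fit is the first $f$ in the class for which $\sup_g\mathcal T(f,g)$ is within $1/m$ of its infimum, where $g$ ranges over the same class. If $V>m$, the fit is zero.

Fit each $\mathcal H_k$ on the second part, and clip the result to $[0,\hat b]$. The resulting $k_n$ functions form a class of dimension $D_0$. The estimator $q_n^*$ is the fit of this class on the third part.

## 3. Assumptions

**Assumption 1.** $L$, $R$ and $(X,Y)$ are independent.

**Assumption 2.** $F_R$ is continuous on $\mathbb R$, and $F_L$ is continuous on $(0,\infty)$.

**Assumption 3.** For some $0\le a<b<\infty$, almost surely $a\le\min(Y,R)$ and $Y\le b$.

**Assumption 4.** $\mathbb P(A\ne2)\ge p>0$.

**Assumption 5.** The activation is bounded, Lipschitz and nonconstant.

The estimator does not use $a$, $b$ or $p$, and $a=0$ is always admissible. The censoring laws enter the rates through
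$$\rho(v)=\sup_{a\le t\le b}\max\Big\{\frac{(t-a)^2}{1+vF_L(t)},\ \frac{(b-t)^2}{1+vS_R(t)}\Big\},\tag{3.1}$$
$$\kappa(v)=\int\frac{F_R\,dF_R}{1+vF_LF_R},\tag{3.2}$$
$$r_n=\inf_{N\ge1}\big\{N^{-2s/d}+\rho(n/N)\big\}.\tag{3.3}$$
Both $\rho$ and $\kappa$ are nonincreasing. Dividing their argument by $\lambda\ge1$ multiplies them by at most $\lambda$. Also $\rho(v)\ge(b-a)^2/(1+v)$ and $\kappa(v)\ge1/(2+2v)$.

For the minimax statement, fix $0<s<s_0$ and a sufficiently large $\Gamma\ge\Gamma_0(s,d,b)$. Fix censoring laws satisfying Assumption 2, with $F_R(a)=0$ and $\mathbb P(L<\min(R,b))\ge2p$. We use two classes of models.

- $\mathcal P_0$ consists of the models satisfying Assumptions 1–4 with these censoring laws, in which $\mu$ is supported in $[0,1]^d$ with density at most $\Gamma$, and $q=g$ $\mu$-a.e. for some $g$ with $\|g\|_{B^s_{2,\infty}}+\|g\|_\infty\le\Gamma$.
- $\mathcal P$ is defined in the same way, except that $R$ may have any law $F'$ with $1/2\le dF'/dF_R\le2$.

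On $\mathcal P$, the functions $\rho$ and $\kappa$ vary only by absolute constant factors.

**Remark 3.1.** The support assumptions printed in [4] do not identify $q$. They hold when $L$ is uniform on $[1,4]$, $R$ is uniform on $[2,3]$, and $Y$ is independent of $X$ and uniform on either $\{0,3/2,4\}$ or $\{1,3/2,4\}$. These two models give the same law of the data but different means. We therefore compare with [4] under the condition that its proof uses, namely that $F_LS_R$ is bounded below on the range of $Y$. Together with the separation of supports assumed there, this allows $a$ and $b$ to be chosen so that $\rho(v)$ and $\kappa(v)$ are $O(1/v)$.

## 4. Main Theorem and Proof

**Theorem 4.1.** *Suppose that Assumptions 1–5 hold, and put*
$$\mathcal E_n=\min_{k\le k_n}\Big\{\inf_{f\in\mathcal H_k}\|f-q\|^2+\frac{B_k^2D_k}n+\rho\Big(\frac n{D_k}\Big)\Big\}.$$

(i) Oracle inequality: *there are $C,c>0$, depending only on $b$ and $p$, such that*
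$$\mathbb E\|q_n^*-q\|^2\le C\big\{\mathcal E_n+\kappa(n)+\exp(-cD_0^{1/4})\big\}.\tag{4.1}$$

(ii) Almost sure convergence: *if $D_0\ge\log^5n$, then*
$$\|q_n^*-q\|^2=O\big(\mathcal E_n+\kappa(n)\log^{22}n\big)\quad a.s.,\tag{4.2}$$
*and $\|q_n^*-q\|\to0$ a.s. whenever $\mathcal E_n+\kappa(n)\to0$.*

(iii) Weak and strong consistency: *use the standard list. If $F_LS_R>0$ on $(a,b)$, then $\|q_n^*-q\|^2\to0$ in mean and a.s., for every $\mu$ and $q$. If $F_LS_R$ vanishes somewhere in $(a,b)$, no estimator is consistent for all responses in $[a,b]$.*

(iv) Minimax rates: *with constants independent of $n$,*
$$\inf_{\hat q}\sup_{\mathcal P_0}\mathbb E\|\hat q-q\|^2\asymp r_n,\qquad \inf_{\hat q}\sup_{\mathcal P}\mathbb E\|\hat q-q\|^2\asymp r_n+\kappa(n).\tag{4.3}$$
*The second rate is attained by $q_n^*$ with one suitable class $\mathcal H_{J,l}$. With the standard list, which uses neither $s$ nor the censoring laws, the risk on $\mathcal P$ is*
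$$O\big(r_n+\kappa(n)+\rho(n/\log^5n)\big).$$
*This is the minimax rate whenever $r_n=O((\log n)^{-10s/d})$.*

*Proof.* We first show that the estimated weights are accurate up to one common factor $e^{\Delta}$. We then show that $\Delta$ costs $\kappa$ and that the remaining errors cost $\rho$. The lower bounds come last. In the lemmas, constants depend only on $b$ and $p$.

Let $Q(t)=\mathbb P(Z>t,A\ne2)$, with pilot version $\hat Q$. Put $\Lambda=-\log S_R$ and $K=F_L-H$. On $(0,\infty)$, independence gives
$$H=F_LF_T,\qquad K=F_LS_T,\qquad dH_2=F_T\,dF_L,\qquad dH_1=K\,d\Lambda\le F_L\,dF_R.\tag{4.4}$$
Almost surely, an observation with $A=1$, or with $A=2$ and $Z>0$, is tied with no other.

Fix a median $\tau_0$ of $Z$ given $A\ne2$. Then $H(\tau_0)\ge p/2$ and $Q(\tau_0-)\ge p/2$. Hence $F_L\ge p/2$ on $[\tau_0,\infty)$, while $S_T\ge p/2$ and $d\Lambda\le C\,dF_R$ on $[0,\tau_0)$. Define
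$$\Delta=\hat\Lambda(\tau_0)-\Lambda(\tau_0),\qquad \nu(t)=m\min\{H(t),Q(t-)\}.$$

Put $\omega_i=\mathbf 1_{\{A_i\ne2\}}/(m\hat F(Z_i))$ for $i\le m$. Comparing jumps in (2.5) shows that, where $\hat H>0$,
$$\hat H(t)/\hat F(t)=1-\sum_i\omega_i\mathbf 1_{\{Z_i>t\}}.$$
This is the reverse-time Kaplan–Meier estimator of $F_T$. It is nondecreasing, and its weights $\omega_i$ sum to at most one. On the same set,
$$\hat F\ge\hat H,\qquad \hat K=\hat F\hat G,\qquad \hat G(t):=\sum_i\omega_i\mathbf 1_{\{Z_i>t\}}+\frac1{m\hat F(t)}\ge\hat Q(t)+\frac1m,\tag{4.5}$$
and $\hat G$ is nonincreasing. Everywhere, $\hat K\ge1/m$.

Set $\phi(u)=\sqrt{(1+u)\log(e+u)}$ and $\eta(u)=\sqrt{\log(e+u)/u}$. The function $\eta$ decreases, and $\eta(\lambda u)\le C\lambda^{-1/4}\eta(u)$ for $\lambda\ge1$. Let $\hat{\mathbb P}$ be the pilot empirical measure. Let $\xi\ge1$ be the least number such that
$$m|\hat{\mathbb P}(E)-\mathbb P(E)|\le\xi\,\phi(m\mathbb P(E))\tag{4.6}$$
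for all events $E=\{Z\in I,A\in\mathcal A\}$, where $I$ is a half-line and $\mathcal A\subset\{0,1,2\}$.

**Lemma 4.2.** (a) *We have $\mathbb P(\xi>y)\le Ce^{-cy}$. In particular, all moments of $\xi$ are bounded uniformly in $m$, and $\xi=O(\log m)$ a.s.*

(b) *Let $mH\ge u\ge1$ on an interval $I$. On $I$, let $g_1$ be nonincreasing with $0\le g_1\le C/H$, and let $g_2$ be monotone with $0\le g_2\le C$. These objects may be random. For $j=1,2$,*
$$\Big|\int_Ig_1g_2\,d(\hat H_j-H_j)\Big|\le C\xi\eta(u),\qquad\int_I\eta(mH)\frac{dH_j}H\le C\eta(u).\tag{4.7}$$
*For $j=1$, the same holds with $Q$ in place of $H$ and $g_1$ nondecreasing.*

*Proof.* (a) The events form finitely many chains. The quantile transformation reduces each chain to the uniform empirical distribution function $G_m$, which satisfies the maximal Bernstein inequality [15, Chapter 11]
$$\mathbb P\Big(\sup_{t\le v}m|G_m(t)-t|>z\Big)\le C\exp\{-cz^2/(mv+z)\}.$$
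Let $y\ge1$. The bound (4.6) with $y$ in place of $\xi$ fails on $mt\le1$ with probability at most $Ce^{-cy}$. It fails on $2^{k-1}<mt\le2^k$ with probability at most $Ce^{-cyk}$. Sum over $k\ge1$.

(b) Integrating over the level sets of $g_2$, which are intervals, reduces the first bound to the case $g_2=1$. The set $I\cap\{g_1>y\}$ is empty for $y\ge Cm/u$. Otherwise it is a difference of two left half-lines, each of $H$-mass at most $C/y$. By (4.6), the integral is at most
$$\frac{2\xi}m\int_0^{Cm/u}\phi(Cm/y)\,dy\le C\xi\int_u^\infty\eta(z)\frac{dz}z\le C\xi\eta(u).$$
For the second bound, the set $\{2^ku\le mH<2^{k+1}u\}$ contributes at most $2\eta(2^ku)$, and these terms sum to at most $C\eta(u)$. For $Q$, use right half-lines and the continuity of $H_1$. ∎

Put $\chi=C_1\xi^4$, so that $\xi\eta(\chi)\le CC_1^{-1/4}$. We fix $C_1\ge2$ so large that each relative error bound $C\xi\eta(u)$ below is at most $1/2$ when $u\ge\chi$. The constants in those bounds do not depend on $C_1$. For the events in (4.6),
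$$\begin{aligned}m\mathbb P(E)\ge\chi&\ \Longrightarrow\ |\hat{\mathbb P}(E)/\mathbb P(E)-1|\le2\xi\eta(m\mathbb P(E))\le\tfrac12,\\ m\mathbb P(E)\le\chi&\ \Longrightarrow\ m\hat{\mathbb P}(E)<2\chi.\end{aligned}\tag{4.8}$$

**Lemma 4.3.** (a) *If $mH(t)\ge\chi$, then*
$$|\hat F(t)/F_L(t)-1|\le C\xi\eta(mH(t)).\tag{4.9}$$
*If also $t<\tau_0$, the same bound holds for $|\hat K(t)/K(t)-1|$.*

(b) *If $\chi\le pm/2$, then $|\Delta|\le C$, and*
$$|\hat\Lambda(t)-\Lambda(t)-\Delta|\le C\xi\eta(\nu(t))\quad\text{whenever }\nu(t)\ge\chi.\tag{4.10}$$

(c) *Where $mH\ge1$, the ratios $\hat H/H$ and $\hat F/F_L$ are at most $C\chi$. Where $\hat H>0$, so are $H/\hat H$ and $F_L/\hat F$. Where $\hat H>0$ and $t<\tau_0$, so is $F_L/\hat K$.*

*Proof.* (a) The numbers $m\hat H(Z_i)$ in (2.5) are distinct integers exceeding $m\hat H(t)$. Since $-\log F_L(t)=\int_{(t,\infty)}dH_2/H$, expanding the logarithm gives
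$$\log\frac{F_L(t)}{\hat F(t)}=\int_{(t,\infty)}\frac{d(\hat H_2-H_2)}{\hat H}+\int_{(t,\infty)}\Big(\frac H{\hat H}-1\Big)\frac{dH_2}H+O\Big(\frac1{mH(t)}\Big).$$
Now (4.7) and (4.8) give (4.9). The claim for $\hat K$ follows from
$$\frac{\hat K}K-1=\frac1{S_T}\Big\{\Big(\frac{\hat F}{F_L}-1\Big)-F_T\Big(\frac{\hat H}H-1\Big)+\frac1{mF_L}\Big\}.\tag{4.11}$$

(b) By (4.5), $\hat\Lambda(\tau_0)\le\sum_i\omega_i/\hat Q(\tau_0-)\le4/p$. Also $\Lambda(\tau_0)\le\log(2/p)$. Hence $|\Delta|\le C$.

Let $I$ be the open interval between $t$ and $\tau_0$, and write
$$\int_I\Big(\frac{d\hat H_1}{\hat K}-d\Lambda\Big)=\int_I\frac{d(\hat H_1-H_1)}{\hat F\hat G}+\int_I\Big(\frac K{\hat K}-1\Big)d\Lambda.\tag{4.12}$$
If $t<\tau_0$, apply (4.7) to the first term with $g_1=1/\hat F$ and $g_2=1/\hat G$. Apply part (a) and $\Lambda(\tau_0)\le C$ to the second. Both are $O(\xi\eta(\nu(t)))$.

If $t>\tau_0$ and $u\in I$, then $mQ(u)\ge\nu(t)$ and
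$$S_T(u)=\int_{(u,\infty)}\frac{d(H_0+H_1)}{F_L}\asymp Q(u).$$
By (4.9), replacing $\hat F$ by $F_L$ in the sum defining $\hat G(u)$ changes it by at most $C\xi\eta(m)Q(u)$. The new sum differs from $S_T(u)$ by at most $C\xi\phi(mQ(u))/m$, by (4.6) applied to the level sets of the bounded monotone function $1/F_L$. Hence $\hat G/S_T-1$ and $\hat K/K-1$ are $O(\xi\eta(mQ))$ on $I$. Moreover $d\Lambda\le C\,dH_1/Q$ there. The $Q$-version of (4.7), with $g_1=1/\hat G$ and $g_2=1/\hat F$, bounds (4.12) by $C\xi\eta(\nu(t))$.

It remains to account for jumps at the ends of $I$ and for the two omitted jumps. By (4.5), such a jump at $u\in\bar I$ has size at most $1/(m\hat H(u)\hat Q(u-))$. One of $H(u)$ and $Q(u-)$ is at least $p/2$, and the other is at least $\nu(t)/m$. So the jump is at most $C/\nu(t)$, and (4.10) follows.

(c) The claims for $\hat H$ follow from (4.8). If $\chi>m$, those for $\hat F$ follow from $\hat F\ge\hat H$ and $F_L\ge H$. Otherwise let $u=\inf\{t:mH(t)\ge\chi\}$. Part (a) covers $t\ge u$. For $t<u$ with $mH(t)\ge1$,
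$$\frac{\hat F(t)}{F_L(t)}\le\frac{2F_L(u-)}{F_L(t)}\le\frac{2H(u-)}{H(t)}\le2\chi.$$
For $t<u$ with $\hat H(t)>0$, monotonicity of $\hat H/\hat F$ gives
$$\hat F(t)\ge\hat F(u-)\frac{\hat H(t)}{\hat H(u-)}\ge\frac{\hat F(u)}{4\chi}\ge\frac{F_L(t)}{8\chi}.$$
Finally, if $\chi\le pm/2$, then $\hat G\ge p/4$ to the left of $\tau_0$. Otherwise $\hat K\ge1/m\ge p/(2\chi)$. ∎

The next lemma produces the term $\kappa$.

**Lemma 4.4.** *We have $\mathbb E\Delta^2\le C\kappa(m)$. Almost surely $\Delta^2=O(\kappa(m)\log^{22}m)$. If $\kappa(m)\to0$, then $\Delta\to0$ a.s.*

*Proof.* Write $\kappa=\kappa(m)$ and $w=mF_LF_R$. The function $w$ is continuous and nondecreasing, and $mH_1\le w\le mH$. For $y\ge1$, put $t_y=\min(\tau_0,\inf\{t:w(t)\ge y\})$. By (3.2),
$$F_R(t_y)^2\le4y\kappa,\qquad\int_{t_1}^{\tau_0}\frac{dF_R}{mF_L}=\int_{t_1}^{\tau_0}\frac{F_R\,dF_R}w\le2\kappa.\tag{4.13}$$
Let $I=(t_\chi,\tau_0)$, and split $\Delta=\Delta_1+\Delta_2$ with $\Delta_1=\int_I(d\hat H_1/\hat K-d\Lambda)$.

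*Bound on $\Delta_2$.* Put $\zeta=1/(mH_1(z_3))$, with $\zeta=0$ if $z_3=\infty$. A union bound over triples of observations gives
$$\mathbb P(\zeta>y)\le\binom m3(my)^{-3}\le y^{-3}.$$
By (4.8), $\hat\Lambda$ has fewer than $2\chi$ jumps in $[0,t_\chi]$. By Lemma 4.3(c), each is at most $C\chi/(mF_L(z_3))\le C\chi\zeta F_R(t_\chi)$. An omitted jump in $I$ is at most $C\chi/(mF_L(t_\chi))=CF_R(t_\chi)$. Also $\Lambda(t_\chi)\le CF_R(t_\chi)$. Therefore
$$|\Delta_2|\le C\chi^{5/2}(1+\zeta)\sqrt\kappa.\tag{4.14}$$
Since $\mathbb E\zeta^{5/2}\le C$, Hölder's inequality gives $\mathbb E\Delta_2^2\le C\kappa$.

*Bound on $\Delta_1$.* We use the counting-process martingales of [1, Chapter IV], with time running downwards. For $j=1,2$, the increments $dM_j=d\hat H_j-\hat H\,dH_j/H$ define a martingale with predictable variation $\hat H\,dH_j/(mH)$. The processes $\hat H$, $\hat F$ and $\hat K$ are predictable. We have
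$$\Delta_1=\int_I\frac{dM_1}{\hat K}+\int_I\Big(\frac{\hat HK}{H\hat K}-1\Big)d\Lambda.\tag{4.15}$$
The point $t_\chi$ need not be a stopping time, so we bound the first term by a supremum. Doob's inequality, Lemma 4.3(c) and (4.13) give
$$\mathbb E\sup_{t_1\le t\le\tau_0}\Big(\int_{(t,\tau_0)}\frac{dM_1}{\hat K}\Big)^2\le4\,\mathbb E\int_{t_1}^{\tau_0}\frac{\hat H\,dH_1}{mH\hat K^2}\le C\,\mathbb E\chi^3\int_{t_1}^{\tau_0}\frac{dF_R}{mF_L}\le C\kappa.$$

For the second term, let $Z_{(1)}$ be the smallest pilot value. Where $mH\ge1$, put
$$\delta_1(t)=\frac{\hat H(t)}{H(t)}-1,\qquad\delta_2(t)=\frac{\hat F(t)}{F_L(\max(t,Z_{(1)}))}-1=-\int_{(t,\infty)}\frac{\hat F\,\mathbf 1_{\{\hat H>0\}}}{F_L\hat H}\,dM_2.$$
The last equality is Duhamel's identity for the Kaplan–Meier estimator [1, Section IV.3]. Both processes are centred reverse-time martingales, and $|\delta_j|\le C\chi$. Clearly $\mathbb E\delta_1(t)^2\le1/(mH(t))$. By Lemma 4.3(c),
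$$\mathbb E\delta_2(t)^2=\mathbb E\int_{(t,\infty)}\frac{\hat F^2\mathbf 1_{\{\hat H>0\}}}{F_L^2\,m\hat H}\frac{dH_2}H\le C\,\mathbb E\chi^3\int_{(t,\infty)}\frac{dH}{mH^2}\le\frac C{mH(t)}.$$
Thus $\mathbb E[\delta_j(t)\delta_j(u)]=\mathbb E\delta_j(u)^2\le C/w(u)$ for $t_1<t\le u<\tau_0$. It follows that
$$\mathbb E\Big(\int_{t_1}^{\tau_0}\delta_j\frac{d\Lambda}{S_T}\Big)^2\le C\int_{t_1}^{\tau_0}\frac{F_R\,dF_R}w\le C\kappa.$$
Restricting this integral to $I$ changes it by at most $C\chi F_R(t_\chi)\le C\chi^{3/2}\sqrt\kappa$.

On $I$, identity (4.11) and Lemma 4.3(a) give
$$\frac{\hat HK}{H\hat K}-1=\frac{\delta_1-\delta_2}{S_T}+O\big(\xi^2\eta(w)^2\big).$$
To bound the remainder, use Cauchy–Schwarz and $dF_R/F_R\le dw/w$:
$$\Big(\int_{t_1}^{\tau_0}\eta(w)^2dF_R\Big)^2\le\int_{t_1}^{\tau_0}\frac{F_R\,dF_R}w\int_1^\infty\frac{\log^2(e+z)}{z^2}\,dz\le C\kappa.$$
Hence $\mathbb E\Delta_1^2\le C\kappa$, which proves the first claim.

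*Almost sure rate.* The pilots are nested, so $z_3$ is nonincreasing in $m$. Borel–Cantelli along powers of two therefore gives $\zeta=O(\log m)$. Since $\chi=O(\log^4m)$, (4.14) gives $\Delta_2=O(\sqrt\kappa\log^{11}m)$.

For $\Delta_1$, assume $I$ is nonempty and use (4.12). Since $F_R(t_1)\ge1/m$, Cauchy–Schwarz bounds its second term by $C\xi\int_I\eta(w)\,dF_R\le C\xi\sqrt\kappa\log m$.

In its first term, remove the bounded monotone factor $1/\hat G$ as in Lemma 4.2, and consider the level sets $I\cap\{1/\hat F>y\}$. These are empty unless $y\le2/F_L(t_\chi)\le4m\sqrt\kappa$. Each is a difference of two half-lines contained in $\{t<\tau_0:F_L(t)\le2/y\}$. By (4.13), the $mH_1$-mass of this set is at most $1+8m^2\kappa/y^2$. So (4.6) bounds the deviation of $\hat H_1$ from $H_1$ on the level set by $C\xi\sqrt{\kappa\log m}/y$. For $y<1$, use instead the bound $C\xi\eta(m)\le C\xi\sqrt{\kappa\log m}$. Integration in $y$ gives $C\xi\sqrt\kappa\log^{3/2}m$. The second claim follows.

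*Almost sure convergence.* If $\kappa(m)\to0$, then $F_L(R)>0$ a.s. Given $0<\varepsilon<1$, choose $t$ with $F_R(t)=\varepsilon$, and put $t'=\min(t,\tau_0)$. Then $H(t')>0$, so (4.10) gives $\Delta-\hat\Lambda(t')+\Lambda(t')\to0$ a.s. Moreover $\Lambda(t')\le C\varepsilon$, and eventually
$$\hat\Lambda(t')\le\frac4p\sum_i\omega_i\mathbf 1_{\{A_i=1,\,Z_i\le t\}}.$$

We use Stute's strong law [16] in the following form. Suppose that the censoring variable is independent of the lifetime and its covariate, and that it shares no atom with the lifetime. Then the Kaplan–Meier integral of a bounded nonnegative function of the lifetime and covariate converges a.s. to a limit no larger than its expectation.

Apply this with lifetime $-T$, censoring variable $-L$ and covariate $\mathbf 1_{\{R\le Y\}}$. A common atom at zero is removed by replacing $T=0$ by $T=-1$, which does not change the data. The last sum then has a limit of at most $F_R(t)=\varepsilon$. Thus $\limsup|\Delta|\le C\varepsilon$ a.s., and $\varepsilon$ was arbitrary. ∎

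We turn to the transformed response.

**Lemma 4.5.** *Condition on a pilot for which $2\chi\le D\le pm/4$. Put $v=m/D$ and $\bar q_D(x)=\mathbb E[U_D\mid X=x]$. Then $\mathbb E[U_D^2\mid X]\le C(1+v\rho(v))$, and*
$$\|\bar q_D-q\|^2+\|(q-\hat b)_+\|^2\le C\big\{\rho(v)+1/v+e^{-D^{1/4}}+\Delta^2\big\}.$$

*Proof.* By (4.8), at least $pm/2\ge2D$ pilot observations have $A\ne2$. Hence $a\le a_D\le\tau\le b_D\le\hat b\le b$. The same display gives
$$\nu\ge D/2\ \text{ on }[a_D,b_D],\qquad\nu(\tau)\ge pm/8,\qquad H(a_D-)\le2/v,\qquad Q(b_D)\le2/v.$$

Let $Y_D$ be $Y$ clipped to $[a_D,b_D]$, and put $q_D(x)=\mathbb E[Y_D\mid X=x]$. The last two inequalities imply
$$F_L(a_D)\,\mathbb P(Y<a_D)\le2/v,\qquad S_R(b_D)\,\mathbb P(Y>b_D)\le C/v.$$
Consequently
$$\mathbb E(Y-Y_D)^2\le(a_D-a)^2\,\mathbb P(Y<a_D)+(b-b_D)^2\,\mathbb P(Y>b_D)\le C\rho(v).$$
By Jensen's inequality, this bounds both $\|q-q_D\|^2$ and $\|(q-\hat b)_+\|^2$.

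The function $h$ vanishes outside $[a_D,b_D]$. Inside, we have the following bounds.

- On $[a_D,\tau]$: $|h(t)|\le t-a$, $S_R\ge c$, $vF_L\ge1/2$ and $\nu(t)\ge cmF_L(t)\mathbb P(Y\le t)$.
- On $(\tau,b_D]$: $|h(t)|\le b-t$, $F_L\ge c$, $vS_R\ge1/2$ and $\nu(t)\ge cmS_R(t)\mathbb P(Y\ge t)$.

With $\pi(t)=\min\{\mathbb P(Y\le t),\mathbb P(Y\ge t)\}$, it follows that on $[a_D,b_D]$
$$\frac{h^2}{F_LS_R}\le Cv\rho(v),\qquad\frac{h^2}\nu\le\frac{C\rho(v)}{D\pi}.\tag{4.16}$$

We have $Y_D=a_D+h(Y)+(b_D-a_D)\mathbf 1_{\{Y>\tau\}}$. So (2.7), computed with the true $F_L$ and $S_R$, has conditional mean $q_D$. By Lemma 4.3, the ratios of the true to the estimated denominators are bounded. They equal $1+O(|\Delta|+\xi\eta(\nu(Z)))$ in the first fraction, and $1+O(|\Delta|+\xi\eta(m))$ in the second. The second moment bound now follows from (4.16). Jensen's inequality gives
$$\|\bar q_D-q_D\|^2\le C\Delta^2+C\xi^2\eta(m)^2+C\,\mathbb E\big[h(Y)^2\xi^2\eta(\nu(Y))^2\big].$$

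Put $\ell=D^{1/4}$, so that $\xi\le\ell$. For $u\ge D/2$, separating the cases $u\le De^\ell$ and $u>De^\ell$ gives
$$\xi^2\eta(u)^2\le C\min\{1,\ \ell^3/u+e^{-\ell}\}.$$
In particular, $\xi^2\eta(m)^2\le C(1/v+e^{-\ell})$.

Since $\mathbb P(\pi(Y)\le y)\le2y$, the event $\{\pi(Y)\le e^{-\ell}\}$ contributes at most $Ce^{-\ell}$ to the last expectation. By (4.16), its complement contributes at most
$$Ce^{-\ell}+\frac{C\ell^3\rho(v)}D\,\mathbb E\big[\pi(Y)^{-1}\mathbf 1_{\{\pi(Y)>e^{-\ell}\}}\big]\le Ce^{-\ell}+\frac{C\ell^4\rho(v)}D.$$
As $\ell^4=D$, the lemma follows. ∎

**Lemma 4.6.** *Fit a fixed class of dimension $D$ and bound $B$ to $m\ge V$ independent copies of $(X,U)$, where $\mathbb E[U^2\mid X]\le\Sigma^2$. Put $e(f)=\|f-\mathbb E[U\mid X=\cdot]\|^2$. For each $f_0$ in the class, with probability at least $1-8e^{-D}$, the fit $\hat f$ satisfies*
$$e(\hat f)\le6e(f_0)+C(\Sigma^2+B^2)D/m.$$

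*Proof.* The variable $(U-f(X))^2-(U-f_0(X))^2$ has mean $e(f)-e(f_0)$ and variance at most $8(\Sigma^2+B^2)\|f-f_0\|^2$. Put $r=64(\Sigma^2+B^2)/\lfloor m/V\rfloor$. Call a block *bad for $f$* if its average falls below this mean by more than $\frac14\|f-f_0\|^2+r$. By Chebyshev's inequality, this has probability at most $1/8$.

We may assume that the linear spaces in Definition 2.1 are spanned by members of the class. On each space, whether a given block is bad is decided by the sign of a quadratic polynomial in at most $D$ coordinates. By Warren's bound [19], $V\ge D$ such polynomials have at most $(16eV/D)^D$ sign patterns. The shatter coefficient of the bad events on $V$ blocks is therefore at most $\mathcal S=(16e^2V/D)^D$.

The Vapnik–Chervonenkis inequality [5, Theorem 12.5] bounds the probability of a uniform deviation exceeding $1/4$ by $8\mathcal Se^{-V/512}\le8e^{-D}$. Outside this event, fewer than half of the blocks are bad for any $f$. Since $\|f-f_0\|^2\le2e(f)+2e(f_0)$,
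$$\mathcal T(f,f_0)\ge\tfrac12e(f)-\tfrac32e(f_0)-r\qquad\text{for all }f.$$
Antisymmetry gives $\sup_g\mathcal T(f_0,g)\le\frac32e(f_0)+r$. The definition of the fit now yields $e(\hat f)\le6e(f_0)+4r+2/m$. ∎

**Parts (i) and (ii).** The loss never exceeds $b^2$. Let $k$ attain the minimum in $\mathcal E_n$. If $D_k>10^{-5}pm$, then $\mathcal E_n\ge c$, so the loss is at most $C\mathcal E_n$.

Otherwise work on the event $\{2\chi\le D_0\}$. Conditionally on the pilot, apply Lemmas 4.5 and 4.6 to $\mathcal H_k$, with $\|f_0-q\|^2$ within $1/n$ of its infimum. Clipping increases the distance to $q$ by at most $\|(q-\hat b)_+\|$. Then condition on the first two parts, and apply both lemmas to the final class, with $D=D_0$ and with $f_0$ the clipped fit of $\mathcal H_k$. Since $\rho(m/D_0)\le\rho(m/D_k)$, we obtain
$$\|q_n^*-q\|^2\le C\big\{\mathcal E_n+e^{-D_0^{1/4}}+\Delta^2\big\}\tag{4.17}$$
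outside an event of probability at most $\mathbb P(2\chi>D_0)+16e^{-D_0}\le C\exp(-cD_0^{1/4})$.

Lemma 4.4 now gives (i). If $D_0\ge\log^5n$, the exceptional probabilities are summable, and $e^{-D_0^{1/4}}\le1/n\le\mathcal E_n$. Borel–Cantelli and Lemma 4.4 give (ii).

**Part (iii).** Suppose that $F_LS_R>0$ on $(a,b)$. Monotonicity of $F_L$ and $S_R$ gives $\rho(v)\to0$. Since $R>a$ a.s., dominated convergence gives $\kappa(n)\to0$. Continuous functions with compact support are dense in $L^2(\mu)$. By (2.4), a fixed pair $(J,l)$ therefore makes the approximation error as small as we wish for large $n$. Its dimension is $O(\log^5n)$, so $\mathcal E_n\to0$. Now apply (i) and (ii).

Conversely, let $a<t<b$ and take $Y$ independent of $X$. If $F_L(t)=0$, the uniform laws on $\{a,b\}$ and $\{t,b\}$ give the same law of the data. If $S_R(t)=0$, so do the uniform law on $\{t,b\}$ and the point mass at $b$. In both cases the means differ.

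**Part (iv), upper bounds.** From now on, constants may depend on everything except $n$. Choose $N$ attaining (3.3) within a factor of two. If $N>n$, then $r_n\ge c$ and there is nothing to prove. Otherwise choose $J$ with $2^{Jd}\le N<2^{(J+1)d}$, and fix $l\ge C(1+\Gamma)$.

The class $\mathcal H_{J,l}$ has dimension $D\asymp N$. By (2.2) and (2.4), its approximation error is $O(N^{-2s/d}+n^{-2})$. Also $D/n\le C\rho(n/N)$ and $\exp(-cD^{1/4})\le CN^{-2s/d}$. Thus (4.1) gives $C(r_n+\kappa(n))$, uniformly on $\mathcal P$.

On $\mathcal P_0$, we may use $S_R$ in place of $\hat S$ in (2.7). Lemma 4.5 then holds with $\Delta$ replaced by zero, and the risk is $O(r_n)$.

For large $n$, the standard list contains $\mathcal H_{J,l}$ with dimension $O(N+\log^5n)$. This adds at most $C\rho(n/\log^5n)$. If $r_n=O((\log n)^{-10s/d})$, then $N\ge c\log^5n$, so the added term is $O(r_n)$.

**Part (iv), the lower bound $r_n$.** Let $k$ be the least positive integer with $k^{-2s}\le r_n/2$, and put $v=n/k^d$. Then $k^{-2s}\ge cr_n$, and (3.3) gives $\rho(v)\ge r_n/2$. So for some $t$, one of the choices
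$$(y_0,y_1,\pi_0)=(a,t,F_L(t))\quad\text{or}\quad(y_0,y_1,\pi_0)=(t,b,S_R(t))$$
satisfies $(y_1-y_0)^2/(1+v\pi_0)\ge r_n/4$. Put $\varepsilon=k^{-s}/(12(y_1-y_0))$. Then $\varepsilon^2\le1/(72(1+v\pi_0))$, and in particular $\varepsilon\le1/8$.

Let $X$ be uniform on $[0,1]^d$. Divide the cube into $k^d$ equal cells. Inside each cell place a rescaled copy $g_i$ of a fixed nonzero smooth bump with values in $[0,1]$. For $\theta\in\{0,1\}^{k^d}$, put $g_\theta=\sum_i\theta_ig_i$. Given $X=x$, let $Y$ take the values $b,y_0,y_1$ with respective weights
$$\tfrac12,\qquad\tfrac14-\varepsilon g_\theta(x),\qquad\tfrac14+\varepsilon g_\theta(x).$$
Then $\mathbb P(A\ne2)\ge p$, and $q$ is a constant plus $k^{-s}g_\theta/12$ on the cube. Since $\|g_\theta\|_{B^s_{2,\infty}}\le Ck^s$, these models belong to $\mathcal P_0$.

The values $y_0$ and $y_1$ produce the same observation unless $L<t$ (first choice) or $R>t$ (second choice). This event has probability at most $\pi_0$. Conditioning on $(X,L,R)$, we see that changing one coordinate of $\theta$ gives a Kullback–Leibler divergence between the samples of at most $12nk^{-d}\pi_0\varepsilon^2\le1/6$. Assouad's lemma [17, Theorem 2.12] then bounds the maximal expected Hamming error below by $ck^d$. Each coordinate accounts for a squared distance $ck^{-2s-d}$. The minimax risk on $\mathcal P_0$, and hence on $\mathcal P$, is at least $cr_n$.

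**Part (iv), the lower bound $\kappa(n)$.** If $F_R(b)=0$, then $F_L(R)\ge2p$ a.s., so $\kappa(n)\le C/n\le Cr_n$. Otherwise fix $t^*<b$ with $0<F_R(t^*)\le1/2$.

Let $\kappa^*$ be the part of the integral $\kappa(n)$ over $[0,t^*]$. It is at least $F_R(t^*)^2/(2+2nF_L(t^*))$, and the remaining part is at most $1/(1+nF_L(t^*))$. Hence $\kappa(n)\le C\kappa^*$.

We first find $\psi:[0,t^*]\to[0,1]$ with
$$n\int\psi^2F_L\,dF_R\le1,\qquad\Big(\int\psi\,dF_R\Big)^2\ge\kappa^*/2.\tag{4.18}$$
Put $u=\min(t^*,\inf\{t:nF_L(t)F_R(t)\ge1\})$ and $W=\int_u^{t^*}dF_R/(nF_L)$. Then $\kappa^*\le F_R(u)^2+W$. If $W\le F_R(u)^2$, take $\psi=\mathbf 1_{[0,u]}$. Otherwise take $\psi=\mathbf 1_{(u,t^*]}/(nF_L\sqrt W)$, which is at most $F_R(u)/\sqrt W\le1$. Both choices satisfy (4.18).

We now transfer hazard from $R$ to $Y$ while keeping the law of their minimum fixed. For $j=0,1$, let $\lambda_j=(1+j\psi)/4$ on $[0,t^*]$ and $\lambda_j=0$ elsewhere. Let $V_j$ and $R_j$ have hazard measures $\lambda_j\,d\Lambda$ and $(1-\lambda_j)\,d\Lambda$, where $V_j$ may be infinite. Take $X$ uniform on $[0,1]^d$, take $X,L,V_j,R_j$ independent, and put $Y_j=\min(V_j,b)$. Then
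$$\frac{dF_{R_j}}{dF_R}(t)=(1-\lambda_j(t))\exp\Big(\int_0^t\lambda_j\,d\Lambda\Big)\in[\tfrac12,\sqrt2].$$
Also $T_j=\min(Y_j,R_j)$ has the law of $\min(R,b)$ for both values of $j$. So both models belong to $\mathcal P$.

The law of $(X,Z,\mathbf 1_{\{A=2\}})$ is the same in the two models. They differ only in the probability of $A=0$ given $A\ne2$ and $Z=t\le t^*$, which is $\lambda_j(t)$. The Kullback–Leibler divergence between these Bernoulli laws is at most $\psi(t)^2/3$. By (4.18), the divergence between the two samples is at most $1/3$.

The regression functions are the constants $\mathbb EY_j=a+\int_a^b\exp(-\int_0^t\lambda_j\,d\Lambda)\,dt$. Restricting the outer integral to $(t^*,b)$ gives
$$\mathbb EY_0-\mathbb EY_1\ge(b-t^*)\,e^{-\Lambda(t^*)/4}\Big(1-e^{-\frac14\int\psi\,d\Lambda}\Big)\ge c\int\psi\,dF_R\ge c\sqrt{\kappa(n)}.$$
The two-point bound [17, Theorem 2.2] gives a minimax risk of at least $c\kappa(n)$ on $\mathcal P$. Together with the previous lower bound, this proves (4.3) and the theorem. ∎

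## 5. Illustration

### 5.1. Design

We evaluate (4.3) analytically for laws with power behaviour at the endpoints; no simulation is involved. Suppose that, as $t\downarrow0$,
$$F_L(a+t)\asymp t^\alpha,\qquad F_R(a+t)\asymp t^\beta,\qquad S_R(b-t)\asymp t^\gamma,$$
where $\alpha,\gamma\ge0$ and $\beta>0$. Put $\gamma_*=\max(2,\alpha,\gamma)$. Then $\rho(v)\asymp v^{-2/\gamma_*}$ for $v\ge1$, so $r_n\asymp n^{-2s/(\gamma_*s+d)}$. Substituting $u=F_R$ in (3.2) gives
$$\kappa(n)\asymp\int_0^1\frac{u\,du}{1+nu^{1+\alpha/\beta}}\asymp\begin{cases}1/n,&\alpha<\beta,\\ (\log n)/n,&\alpha=\beta,\\ n^{-2\beta/(\alpha+\beta)},&\alpha>\beta.\end{cases}$$
The minimax risk on $\mathcal P$ is therefore of order
$$n^{-2s/(\gamma_*s+d)}+n^{-2\beta/(\alpha+\beta)}.$$
The standard list attains it without knowing $s$, $\alpha$, $\beta$ or $\gamma$.

### 5.2. Results and discussion

Table 1 takes $a=0$ and uses exponential and Weibull censoring, the two families simulated in [4]. Here $\gamma=0$, and $\alpha$ and $\beta$ are the shape parameters.

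**Table 1.** Minimax rates under four censoring scenarios.

| Law of $L$ | Law of $R$ | $r_n$ | $\kappa(n)$ | Unknown laws slow the rate when |
|---|---|---|---|---|
| Exponential | Exponential | $n^{-2s/(2s+d)}$ | $(\log n)/n$ | never |
| Weibull, shape 2 | Exponential | $n^{-2s/(2s+d)}$ | $n^{-2/3}$ | $s>d$ |
| Exponential | Weibull, shape 1/3 | $n^{-2s/(2s+d)}$ | $n^{-1/2}$ | $s>d/2$ |
| Weibull, shape 4 | Exponential | $n^{-2s/(4s+d)}$ | $n^{-2/5}$ | $s>d$ |

In the second row, known censoring laws permit the rate for uncensored data. If the density of $R$ is known only within a factor of two, no estimator improves on $n^{-2/3}$. The proof shows that this remains true when $F_L$ is known and $q$ is known to be constant. The obstruction is that early responses and early right-censoring events cannot be told apart once $L$ has hidden them.

## 6. Conclusion

The minimax risk of twice-censored regression is of order $r_n+\kappa(n)$. The first term measures what censoring hides about the response. The second measures what left censoring hides about right censoring. A WNN fitted by median of means attains this risk, and it is weakly and strongly consistent under the weakest possible support condition. With bounded weights, it improves the bound of [4] from at best $n^{-2s/(4s+d)}$ to the optimal $n^{-2s/(2s+d)}$.

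Three questions remain: (i) whether an efficient algorithm attains the same risk, since we make no computational claim for (2.8); (ii) whether exact adaptation is possible when $r_n$ decays only logarithmically; (iii) what the best logarithmic factor in (4.2) is.

## References

1. Andersen, P. K., Borgan, Ø., Gill, R. D., & Keiding, N. (1993). *Statistical models based on counting processes*. Springer.
2. Brunel, E., & Comte, F. (2006). Adaptive nonparametric regression estimation in presence of right censoring. *Mathematical Methods of Statistics*, 15, 233–255.
3. Depersin, J. (2020). Robust subgaussian estimation with VC-dimension. arXiv:2004.11734.
4. Douas, R., & Kharfouchi, S. (2026). Wavelet neural network modeling under censoring. *Gulf Journal of Mathematics*, 23(1), 1–10.
5. Devroye, L., Györfi, L., & Lugosi, G. (1996). *A probabilistic theory of pattern recognition*. Springer.
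6. Härdle, W., Kerkyacharian, G., Picard, D., & Tsybakov, A. (1998). *Wavelets, approximation, and statistical applications*. Springer.
7. Idiou, G., Bourezaz, H., & Laroussi, I. (2025). Neural network and least square estimator. *Gulf Journal of Mathematics*, 20(2), 147–161.
8. Kebabi, K., Laroussi, I., & Messaci, F. (2011). Least squares estimators of the regression function with twice censored data. *Statistics and Probability Letters*, 81, 1588–1593.
9. Kebabi, K., & Messaci, F. (2012). Rate of the almost complete convergence of a kernel regression estimate with twice censored data. *Statistics and Probability Letters*, 82, 1908–1913.
10. Kohler, M., Máthé, K., & Pintér, M. (2002). Prediction from randomly right censored data. *Journal of Multivariate Analysis*, 80, 73–100.
11. Koul, H., Susarla, V., & Van Ryzin, J. (1981). Regression analysis with randomly right-censored data. *Annals of Statistics*, 9, 1276–1288.
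12. Lecué, G., & Lerasle, M. (2020). Robust machine learning by median-of-means: Theory and practice. *Annals of Statistics*, 48, 906–931.
13. Lugosi, G., & Mendelson, S. (2020). Risk minimization by median-of-means tournaments. *Journal of the European Mathematical Society*, 22, 925–965.
14. Patilea, V., & Rolin, J.-M. (2006). Product-limit estimators of the survival function with twice censored data. *Annals of Statistics*, 34, 925–938.
15. Shorack, G. R., & Wellner, J. A. (1986). *Empirical processes with applications to statistics*. Wiley.
16. Stute, W. (1993). Consistent estimation under random censorship when covariables are present. *Journal of Multivariate Analysis*, 45, 89–103.
17. Tsybakov, A. B. (2009). *Introduction to nonparametric estimation*. Springer.
18. Volgushev, S., & Dette, H. (2013). Nonparametric quantile regression for twice censored data. *Bernoulli*, 19, 748–779.
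19. Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, 133, 167–178.
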